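\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\ha}{\hat\alpha}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Minimax estimation of the Pareto index at every truncation level, for tails with a convergent power expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Extreme value methods for truncated Pareto-type data require the truncation point $T$ to tend to infinity, and carry a bias that depends on $T$ and not on the sample size $n$. We study densities which, above a known threshold $\tau$, are proportional to $x^{-\alpha-1}\{1+\int_\gamma^\infty(x/\tau)^{-s}\mu(ds)\}$. Here $\gamma>0$, $\mu$ is an unknown signed measure of total variation at most $M$, the factor in braces is bounded away from zero, and $\alpha$ lies in a compact interval. Burr, Fr\'echet, Student and generalized Pareto tails are of this form. In this model $\alpha$ can be estimated consistently when $T>\tau$ is fixed, and the minimax mean absolute error is asymptotically equal to
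$$8\gamma M\exp\Big\{-2\sqrt{\gamma\log(T/\tau)\log n/\pi}\Big\}.$$
We also find the minimax risk up to constants, uniformly over all $T\le\infty$ bounded away from $\tau$. An explicit estimator attains it without knowledge of $T$. The rate has a phase transition at $T/\tau=n^{2/(\pi(\alpha+2\gamma))}$, beyond which truncation no longer affects it. For $T$ below a smaller power of $n$ we obtain the minimax rate for the odds of the truncated mass. For fixed $T$ we determine which extreme quantiles of the untruncated distribution can be reconstructed.
\end{abstract}

\section{Introduction}

Let $F$ be a distribution function on $[\tau,\infty)$, $\tau>0$, with a Pareto-type density
\begin{equation}
F'(x)\propto x^{-\alpha-1}\ell(x),\qquad \ell(x)\to1\mbox{ as }x\to\infty .
\label{parent}
\end{equation}
We observe independent $X_1,\ldots,X_n$ from the truncated distribution $F_T(x)=F(x)/F(T)$, $\tau\le x\le T$, where $T\le\infty$ is unknown. The quantities of interest belong to the parent $F$: the Pareto index $\alpha$, the odds $D_T=(1-F(T))/F(T)$ of the truncated mass, and the extreme quantiles $Q(1-p)$.

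For $\ell\equiv1$, Aban {\it et al.} (2006) adapted the Hill (1975) estimator to truncation. Beirlant {\it et al.} (2014, 2016) analysed that estimator for general Pareto-type parents, and Beirlant {\it et al.} (2017) treated other domains of attraction and the reconstruction of parent quantiles. These semiparametric results all assume $T\to\infty$, as does the related work of Chakrabarty and Samorodnitsky (2012). When $\ell(x)-1$ is of order $x^{-\gamma}$, Theorem 1(a,b) of Beirlant {\it et al.} (2014) exhibits a bias of order $T^{-\gamma}$. A physical bound does not move as data accumulate, so this bias remains however large the sample is.

Under the envelope condition $|\ell(x)-1|\le M(x/\tau)^{-\gamma}$ alone, no method can avoid it. Take $\delta=\gamma\min\{1,M(T/\tau)^{-\gamma}\}$ and $\ell(x)=\max(T/x,1)^\delta$. The envelope condition holds because $u^\delta-1\le(\delta/\gamma)u^\gamma$ for $u\ge1$. Yet $F_T$ is exactly a truncated Pareto distribution with index $\alpha+\delta$.

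The usual examples in extreme value analysis satisfy more than the envelope condition, since their expansion in powers of $x$ converges. We therefore assume
\begin{equation}
\ell(x)=1+\int_{[\gamma,\infty)}(x/\tau)^{-s}\mu(ds)\ \ge m\quad(x\ge\tau),\qquad \|\mu\|\le M,
\label{model}
\end{equation}
where $\mu$ is a signed measure with total variation $\|\mu\|$. The number of terms, their exponents and their signs are unspecified. For constants $\gamma,M>0$, $0<m<1$ and $0<\underline\alpha<\overline\alpha<\infty$, let $\F=\F(\gamma)$ be the class of parents satisfying \eqref{parent} and \eqref{model} with $\alpha\in[\underline\alpha,\overline\alpha]$. We allow every $T\in[T_0,\infty]$, where $T_0>\tau$. These constants and $\tau$ are taken as known, except that Theorem \ref{thm3} dispenses with $\gamma$.

We determine how well $\alpha$ can be estimated in this model at each truncation level. For $z<b$ put
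\begin{equation}
\Psi(z;\nu,h,b)=\min_{0<\theta\le\pi/2}\Big\{\nu\theta+h\,\frac{b\cos\theta-z}{\sin\theta}\Big\},
\label{Psi}
\end{equation}
and let
$$
L=\log\frac T\tau,\quad a=\frac\alpha2,\quad \nu_n=\frac{\log n}{\pi},\quad L_n^*=\frac{\nu_n}{a+\gamma},\quad h_n=\min(L,L_n^*),
$$
\begin{equation}
r_n(\alpha,T)=e^{-\Psi(a;\,\nu_n,h_n,a+\gamma)},\qquad d_n(\alpha,T)=e^{-\Psi(-a;\,\nu_n,h_n,a+\gamma)}.
\label{rates}
\end{equation}
Theorem \ref{thm1} shows that $r_n$ is the minimax rate for $\alpha$ over $\F$, uniformly in $T\in[T_0,\infty]$. If $L=o(\log n)$, and in particular if $T$ is fixed, the minimax constant is $8\gamma M$. Theorem \ref{thm2} shows that $d_n$ is the minimax rate for $D_T$ as long as $L/L_n^*$ stays below a constant smaller than one.

For untruncated data, minimax theory under envelope conditions is due to Hall and Welsh (1984) and Drees (2001), and adaptation was studied by Carpentier and Kim (2015). Bias reduction in the sense of Feuerverger and Hall (1999) and Beirlant {\it et al.} (1999) removes the leading term of the expansion. Zhou (2026) quantifies the cost of removing any fixed number of terms. With $T$ fixed none of the terms is small, so the whole continuum in \eqref{model} has to be suppressed at once.

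The closest analytic result is that of Brown and Grabovsky (2024). They show that a completely monotone function known on $[0,h]$ with precision $\varepsilon$ is determined at a fixed point $y>h$ with precision $\varepsilon^{(2/\pi)\arcsin(h/y)+o(1)}$. Their exponent corresponds to the term $\nu\theta$ in \eqref{Psi}, with $y=h/\sin\theta$. The Pareto index is a property at $y=\infty$, and the relevant $y$ diverges with $n$. Our weight function uses the idea of a quenching factor from Carleman (1926). Pairing a linear statistic with a two-point lower bound follows Donoho and Liu (1991); see Polyanskiy and Wu (2019) for the use of complex analysis in such problems.

Section 2 defines the estimators, Section 3 states the results, and Section 4 gives examples.

\section{Statistical methods for an arbitrary truncation level}

The variables $Y_i=\log(X_i/\tau)$ have as density the restriction to $[0,L]$ of
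\begin{equation}
f(y)=C_Te^{-\alpha y}\Big\{1+\int e^{-sy}\mu(ds)\Big\},\qquad y\ge0,
\label{f}
\end{equation}
and $D_T=\int_L^\infty f$. The constant $C_T$ is bounded away from $0$ and $\infty$, uniformly over the model.

If $K$ is absolutely continuous and vanishes outside $(0,L)$, then $\int K'(y)e^{-sy}dy=s\int K(y)e^{-sy}dy$. Hence $\sum K'(Y_i)/\sum K(Y_i)$ estimates $\alpha$, provided that the Laplace transform of $K$ is much larger at $\alpha$ than on $[\alpha+\gamma,\infty)$. For $T=\infty$ and $K(y)=(y-t)_+$ this ratio is the reciprocal of the Hill statistic, and other weights are related to the kernel estimators of Cs\"org\H{o} {\it et al.} (1985). Our weight oscillates, and it is tuned on the first $n_1=\lfloor n/2\rfloor$ observations.

Let $\tilde L=\max_{i\le n_1}Y_i$. Divide $[0,\log(T_0/\tau)]$ into $k+1$ equal cells, where $k=\lfloor(\log n)/10\rfloor$. Call a pair in $\F\times[T_0,\infty]$ \emph{compatible} if each of its cell probabilities is within $n^{-1/4}$ of the relative frequency among $Y_1,\ldots,Y_{n_1}$. The initial value $\ta$ is the infimum of the indices of the compatible pairs. Set
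\begin{equation}
\begin{gathered}
\nu=\frac1\pi\log\Big\{n\min\Big(1,\frac{\tilde L}{\log n}\Big)\Big\},\qquad b=\frac\ta2+\gamma,\\
h=\min(\tilde L,\nu/b),\qquad y_0=\sqrt{\nu h/\gamma}.
\end{gathered}
\label{tuning}
\end{equation}
Fix $\eta\in(0,1/2]$ and define
\begin{equation}
\begin{gathered}
B(y)=\frac{y-h}{y+h}\,\frac{(y/y_0)^{1/2+\eta}}{(1+y/y_0)^{2+2\eta}},\qquad
\vartheta(y)=\nu\operatorname{arcosh}\frac hy-b\sqrt{h^2-y^2},\\
w(y)=B(y)\sin\vartheta(y)\,1_{\{0<y<h\}},\qquad K(y)=\pi^{-1}e^{\pi\nu/2}e^{\ta y/2}w(y).
\end{gathered}
\label{kernel}
\end{equation}
Let $N_1$, $N_0$ and $N_{-1}$ be the averages of $K'(Y_i)$, $K(Y_i)$ and $\int_0^{Y_i}K$ over $n_1<i\le n$. The estimators are
\begin{equation}
\ha=\frac{N_1}{N_0},\qquad \hat D_T=\frac{N_0/\ha-N_{-1}}{\int K},
\label{est}
\end{equation}
projected on $[\underline\alpha,\overline\alpha]$ and on $[0,n]$ respectively. For the parent quantiles we use
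$$
\hat Q(1-p)=\tau\Big\{\frac{\hat C_T}{\ha(1+\hat D_T)p}\Big\}^{1/\ha},\qquad \hat C_T=\frac{N_0}{\int K(y)e^{-\ha y}dy}.
$$
An estimator is given a fixed admissible value whenever its formula is undefined.

Suppose next that we only know $\gamma\in[\underline\gamma,\overline\gamma]\subset(0,\infty)$. Compute $\ta$ from $\F(\underline\gamma)$ and lower $\nu$ in \eqref{tuning} by $(2/\pi)\log\log n$. For each $\gamma_j=\underline\gamma+j/\log n\le\overline\gamma$, $j\ge0$, compute $b_j$, $h_j$ and $\ha_j$ with $\gamma_j$ in place of $\gamma$. Put
$$
I_j=[\ha_j-C_1e_j,\ \ha_j+C_1e_j],\qquad e_j=e^{-\Psi(\ta/2;\,\nu,h_j,b_j)}.
$$
Let $\check\alpha$ be the midpoint of the last non-empty set among $I_0$, $I_0\cap I_1$, $I_0\cap I_1\cap I_2,\ldots$ This is the rule of Lepski (1990) in the form given by Goldenshluger and Nemirovski (1997).

\section{Asymptotic risk of the estimators}

We first make the rates \eqref{rates} explicit. All proofs are in the Appendices.

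\begin{prop}\label{prop1} Let $n\to\infty$.
\begin{enumerate}[(a)]
\item If $T\ge T_0$ and $L=o((\log n)^{1/3})$, then uniformly in $\alpha\in[\underline\alpha,\overline\alpha]$
$$
r_n\sim e^{-2\sqrt{\gamma L\log n/\pi}},\qquad d_n\sim e^{-2\sqrt{(\alpha+\gamma)L\log n/\pi}}.
$$
\item If $L=t\log n$, then $r_n=n^{-\psi(t)}$, where
$$
\psi(t)=\Psi(a;1/\pi,\min(t,t^*),a+\gamma),\qquad t^*=\frac2{\pi(\alpha+2\gamma)}.
$$
The function $\psi$ increases strictly on $(0,t^*]$ and equals $\pi^{-1}\arccos\{\alpha/(\alpha+2\gamma)\}$ on $[t^*,\infty]$.
\item The ratio $r_n(\alpha,T)/r_n(\alpha,\infty)$ stays bounded if and only if $(L_n^*-L)_+=O(\sqrt{\log n})$.
\end{enumerate}
\end{prop}

Below, infima are over all estimators, including those that use the value of $T$. The constants $c,C>0$ depend only on $\eta$, on the constants of the model, and on the other constants fixed in the statement.

\begin{thm}\label{thm1} Let $\F$ be the class given by \eqref{parent} and \eqref{model}, and put
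$$
\mathcal R_n(T)=\inf_{\alpha_n^*}\ \sup_{F\in\F}\ \frac{\E|\alpha_n^*-\alpha|}{r_n(\alpha,T)}.
$$
\begin{enumerate}[(a)]
\item For all large $n$, every $T\in[T_0,\infty]$ and every $F\in\F$, we have $\E|\ha-\alpha|\le Cr_n(\alpha,T)$.
\item For all large $n$ and every $T\in[T_0,\infty]$, we have $\mathcal R_n(T)\ge c$.
\item If $T_n\ge T_0$ and $\log(T_n/\tau)=o(\log n)$, then
$$\mathcal R_n(T_n)\to8\gamma M,$$
and $\limsup_n\sup_{F\in\F}\E|\ha-\alpha|/r_n(\alpha,T_n)\le2^\eta\,8\gamma M$.
\end{enumerate}
In particular, for fixed $T\in[T_0,\infty)$,
$$
\inf_{\alpha_n^*}\sup_{F\in\F}\E|\alpha_n^*-\alpha|\sim8\gamma M\exp\Big\{-2\sqrt{\gamma\log(T/\tau)\log n/\pi}\Big\}.
$$
\end{thm}

\noindent{\bf Remark 1.} For fixed $T$ the error decreases faster than every power of $1/\log n$ and more slowly than every power of $1/n$. To first order it does not depend on $\alpha$. The bias $(T/\tau)^{-\gamma}=e^{-\gamma L}$ is replaced by the same expression with $L$ enlarged to $2\sqrt{L\log n/\pi}$.

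\medskip\noindent{\bf Remark 2.} Write $\rho=-\gamma/\alpha$. Since $D_T$ is of order $e^{-\alpha L}$, the transition in Proposition \ref{prop1}(b) occurs at
$$D_T\asymp n^{-2/(\pi(1-2\rho))}.$$
Thus about $n^{1-2/(\pi(1-2\rho))}$ of the largest observations can be lost without affecting the rate. By the example in Section 1, the slower Hall--Welsh rate $n^{\rho/(1-2\rho)}$ of the envelope class requires the stronger condition $D_T=O(n^{-1/(1-2\rho)})$.

\medskip
The same weight function recovers features of the unobserved part of the distribution.

\begin{thm}\label{thm2} Let $\F$ be as in Theorem \ref{thm1}.
\begin{enumerate}[(a)]
\item Fix $\varepsilon\in(0,1)$. For all large $n$ and every $T\ge T_0$ with $L\le(1-\varepsilon)\nu_n/(\overline\alpha/2+\gamma)$,
$$
c\le\inf_{D_n^*}\sup_{F\in\F}\frac{\E|D_n^*-D_T|}{d_n(\alpha,T)}\le\sup_{F\in\F}\frac{\E|\hat D_T-D_T|}{d_n(\alpha,T)}\le C.
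$$
\item Let $T\in[T_0,\infty)$ be fixed and $p_n\to0$. There is an estimator $Q_n^*$ with $Q_n^*/Q(1-p_n)\to1$ in probability, uniformly over $\F$, if and only if
$$\log(1/p_n)=o\big(e^{2\sqrt{\gamma L\log n/\pi}}\big).$$
In that case $\hat Q(1-p_n)$ is such an estimator.
\end{enumerate}
\end{thm}

\noindent{\bf Remark 3.} For fixed $T$ the odds $D_T$ can be estimated at a faster rate than $\alpha$, although $\ha$ enters \eqref{est}. Part (b) covers $p_n=n^{-u}$ for every $u>0$.

\begin{thm}\label{thm3} Let $C_1$ be a sufficiently large constant. For all large $n$, every $\gamma\in[\underline\gamma,\overline\gamma]$, $F\in\F(\gamma)$ and $T\in[T_0,\infty]$,
$$
\PP\Big(|\check\alpha-\alpha|>C(\log n)^{C\sqrt{h_n/\log n}}\,r_n(\alpha,T)\Big)\le\frac C{\log n}.
$$
\end{thm}

\noindent{\bf Remark 4.} Not knowing $\gamma$ therefore costs at most a power of $\log n$ in probability. It costs at most a constant factor when $L=O(\log n/(\log\log n)^2)$, which includes fixed $T$.

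\section{Examples}

Expanding $\ell$ in a binomial or exponential series shows that the following parents, conditioned to exceed $\tau$, satisfy \eqref{model} for suitable $M$ and $m$.
\begin{center}
\begin{tabular}{llll}
Parent & $\ell(x)$ & Gap & Threshold\\ \hline
Burr$(\alpha,\rho)$ & $(1+x^{\alpha\rho})^{1/\rho-1}$ & $-\alpha\rho$ & $\tau>1$\\
Fr\'echet$(\alpha)$ & $\exp(-x^{-\alpha})$ & $\alpha$ & $\tau>0$\\
Student$(\alpha)$ & $(1+\alpha/x^2)^{-(\alpha+1)/2}$ & $2$ & $\tau>\sqrt\alpha$\\
Generalized Pareto$(1/\alpha,\sigma)$ & $(1+\alpha\sigma/x)^{-\alpha-1}$ & $1$ & $\tau>\alpha\sigma$
\end{tabular}
\end{center}
Any $\gamma$ not exceeding the listed gap may be used. Finite mixtures of these parents are also covered if, in addition, $\gamma$ does not exceed the difference between the two smallest distinct indices.

Beirlant {\it et al.} (2014) simulate the Burr$(2,-1)$ distribution truncated at $T=3$ and report that $\alpha$ is underestimated. For any $\tau\in(1,3)$, the estimator $\ha$ based on the observations above $\tau$ is consistent in this example, without using the Burr form.

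Next let $\gamma=\alpha$ and $D_T\asymp n^{-u}$, so that the bias $T^{-\gamma}$ is of order $n^{-u}$. For $u=0.01$, $0.05$ and $0.10$, Proposition \ref{prop1}(b) gives minimax exponents of about $0.11$, $0.24$ and $0.32$. The largest exponent, about $0.39$, is reached at $u=2/(3\pi)\approx0.21$.

\section{Conclusion}

For parents with the expansion \eqref{model} above a known threshold we have shown the following.
\begin{itemize}
\item The assumption $T\to\infty$ is not needed. The index, the truncated mass and a wide range of parent quantiles are estimable at a fixed truncation point.
\item One estimator of $\alpha$ has the optimal rate for all $T\in[T_0,\infty]$. When $\log T=o(\log n)$ it is within the factor $2^\eta$ of the exact minimax risk, with $\eta$ as small as desired.
\item Truncation stops affecting the rate at an explicit power of $n$.
\end{itemize}
The results are asymptotic and finite-sample behaviour has not been studied. They rely on \eqref{model} holding exactly, and Section 1 shows that the envelope condition alone cannot replace it. We have not determined the exact constant when $L$ is of order $\log n$ or larger, the rate for $D_T$ at and beyond the transition, or the optimal factor in Theorem \ref{thm3}.

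\section*{Appendix 1. Derivation of Proposition \ref{prop1}}

Fix a small $c_0>0$. Throughout the Appendices we consider parameters with $c_0\le b\le1/c_0$ and $c_0\le h\le\nu/b$, and write
$$
\beta=\nu/h,\qquad q=\beta-b\ge0,\qquad \Lambda=\sqrt{\nu h},\qquad Z(\theta)=\beta\cos\theta-\frac q{\cos\theta}.
$$
A real $z$ is \emph{regular} if $c_0\le b-z\le1/c_0$ and either $z\ge c_0$ or $q\ge c_0\beta$. We abbreviate \eqref{Psi} to $\Psi(z)$. All bounds are for large $\nu$. They and all $o(1)$ terms are uniform over such parameters, and over $\gamma$ in a compact subset of $(0,\infty)$. Note that $\Lambda\ge\sqrt{c_0\nu}\to\infty$.

\begin{prop}\label{prop2} Let $z$ be regular.
\begin{enumerate}[(a)]
\item The minimum in \eqref{Psi} is attained at the unique $\theta_z\in(0,\pi/2)$ with $Z(\theta_z)=z$, and $\Psi(z)=\nu\theta_z+hq\tan\theta_z$. With $y_z=h/\sin\theta_z$,
$$
\cos\theta_z\ge c,\qquad\theta_z\asymp\beta^{-1/2},\qquad\Psi(z)\asymp y_z\asymp y_z-h\asymp\Lambda .
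$$
\item If $z'$ is regular for $(\nu',h',b')$, where $\nu'\asymp\nu$ and $h'\asymp h$, then
$$
|\Psi(z';\nu',h',b')-\Psi(z)|\le C\Big\{\frac{|\nu'-\nu|}{\sqrt\beta}+\sqrt\beta\,|h'-h|+\Lambda(|b'-b|+|z'-z|)\Big\}.
$$
\end{enumerate}
\end{prop}

\begin{proof}
The expression minimized in \eqref{Psi} has derivative $h\cos\theta\,(z-Z(\theta))/\sin^2\theta$. The function $Z$ decreases from $b$ to $-\infty$ if $q>0$, and to $0$ if $q=0$. This identifies $\theta_z$, and $(b\cos\theta_z-z)/\sin\theta_z=q\tan\theta_z$ gives the value of the minimum.

If $z\ge c_0$, then $\cos\theta_z\ge\max(z/\beta,\sqrt{1-b/\beta})\ge c$. If $q\ge c_0\beta$, then $q/\cos\theta_z\le\beta+|z|$ gives the same conclusion. The remaining claims in (a) follow from
\begin{equation}
b-Z(\theta)=(1-\cos\theta)(\beta+q/\cos\theta).
\label{bZ}
\end{equation}
For (b), insert the minimizer for each parameter set into \eqref{Psi} for the other.
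\end{proof}

\noindent{\bf Proof of Proposition \ref{prop1}.}
In (a) we have $h=L$, and $z=\pm a$ are regular. For $\theta\asymp\beta^{-1/2}$ the expression in \eqref{Psi} equals $\nu\theta+h(b-z)/\theta+O(h\beta^{-1/2})$. The minimizers of this expression and of its first two terms are both of that order. Hence $\Psi(z)=2\sqrt{(b-z)\nu h}+O(h^{3/2}\nu^{-1/2})$, which gives (a).

The function $\Psi$ is homogeneous of degree one in $(\nu,h)$. Moreover $\partial\Psi(a)/\partial h=q\tan\theta_a$, which is positive for $h<\nu/b$. At $h=\nu/b$ we have $q=0$ and $\cos\theta_a=a/b$. This proves (b). Finally
$$\log\{r_n(\alpha,T)/r_n(\alpha,\infty)\}=\int_{h_n}^{L_n^*}q\tan\theta_a\,dh,$$
and for $h\ge L_n^*/2$ the integrand is of order $(L_n^*-h)/\log n$. This proves (c). \qed

\section*{Appendix 2. Proof of the upper bounds}

The main step is to evaluate the Laplace transform of the function $w$ in \eqref{kernel}. With $y_0=\Lambda/\sqrt\gamma$, put
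$$
\Phi(z)=\frac{e^{\pi\nu/2}}{\pi}\int_0^hw(y)e^{-zy}dy,\qquad\sigma_0=\sqrt{\frac{y_0}{4\pi\gamma}}\asymp\sqrt\Lambda .
$$

\begin{prop}\label{prop3}$\quad$
\begin{enumerate}[(a)]
\item For regular $z$, $\Phi(z)\asymp\sigma_0e^{\Psi(z)}$. If also $\beta\to\infty$ and $b-z\to\gamma$, then $\Phi(z)\sim4^{-1-\eta}\sigma_0e^{\Psi(z)}$.
\item The quantity $\Phi^*=\sup_{x\ge0}(x+\gamma)|\Phi(b+x)|$ is at most $C\sigma_0$. If $\beta\to\infty$, then $\Phi^*\le(2^{1-\eta}\gamma+o(1))\sigma_0$.
\item The function $w$ is absolutely continuous, and $\int(w^2+w'^2)\le C\sigma_0^2\beta^{1-\eta}$.
\end{enumerate}
\end{prop}

\begin{proof}
The map $y=h/\sin\theta$ takes the strip $\Sigma=\{0<\Re\theta<\pi/2\}$ conformally onto the right half-plane cut along $(0,h]$. Define there
$$
S(y)=\nu\theta+bh\cot\theta=\nu\arcsin(h/y)+b\sqrt{y^2-h^2}.
$$
Then $S(y)=by+O(1/|y|)$ at infinity, $S(y_z)-zy_z=\Psi(z)$, and
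\begin{equation}
S'(y)=Z(\theta),\qquad S''(y)=\frac{\sin^3\theta}{h\cos\theta}\Big(\beta+\frac q{\cos^2\theta}\Big).
\label{Sder}
\end{equation}
On the upper and lower edges of the cut, $\theta=\pi/2\mp i\operatorname{arcosh}(h/y)$, so $S=\pi\nu/2\mp i\vartheta(y)$. On the imaginary axis $\Re S=0$.

The function $B$ is analytic in the right half-plane and is $O(|y|^{-3/2-\eta})$ at infinity. For real $z$, and for $y_1=0$ or $y_1>h$, let
$$
J(y_1,z)=\frac1{2\pi i}\int_{y_1-i\infty}^{y_1+i\infty}B(y)e^{S(y)-zy}dy .
$$
Cauchy's theorem on the cut strip $0<\Re y<y_1$ gives
\begin{equation}
\Phi(z)=J(y_1,z)-J(0,z),\qquad y_1>h.
\label{contour}
\end{equation}

\emph{Part (a).} Take $y_1=y_z$. We have $|J(0,z)|\le\int|B(iv)|dv\le C\Lambda$, which is negligible because $\Psi(z)\asymp\Lambda$.

For $y=y_z+iv$ with $v>0$, the number $\cos\theta=\sqrt{1-h^2/y^2}$ lies in the first quadrant and has modulus at most $\sqrt2$. Hence
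$$
\Im S'(y)\ge\beta\Im\cos\theta=\frac{\beta\Im(\cos^2\theta)}{2\Re\cos\theta}\ge\frac{\nu h\,y_zv}{\sqrt2\,(y_z^2+v^2)^2}.
$$
Integration in $v$ and conjugate symmetry yield
$$\Re S(y_z+iv)\le S(y_z)-c\Lambda v^2/(\Lambda^2+v^2),\qquad v\in\mathbb R.$$
Since $\int|B(y_z+iv)|dv\le C\Lambda$, the range $|v|>\Lambda^{3/5}$ contributes $o(e^{\Psi(z)})$.

By \eqref{bZ}, $S'$ is bounded on a disc $|y-y_z|\le c\Lambda$. So $S'''=O(\Lambda^{-2})$ on the disc of half that radius. Also $S'(y_z)=z$, $S''(y_z)\asymp1/\Lambda$ and $B(y_z)\asymp1$. Taylor expansion on $|v|\le\Lambda^{3/5}$ now gives
$$
\Phi(z)\sim\frac{B(y_z)e^{\Psi(z)}}{\sqrt{2\pi S''(y_z)}}.
$$
If $\beta\to\infty$ and $b-z\to\gamma$, then $\beta\theta_z^2\to\gamma$ by \eqref{bZ}. In that case $y_z\sim y_0$, $S''(y_z)\sim2\gamma/y_0$ and $B(y_z)\to4^{-1-\eta}$. This proves (a).

\emph{Part (b).} Let $z=b+x$ with $x\ge0$. Then $J(y_1,z)\to0$ as $y_1\to\infty$, so \eqref{contour} becomes
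$$
\Phi(b+x)=-\frac1\pi\Re\int_0^\infty B(iv)e^{-i\varphi(v)}dv,\qquad\varphi'(v)=x-\chi(v).
$$
Here $\varphi$ is real and, with $c_v=\sqrt{1+h^2/v^2}$ and $u=v/y_0$,
\begin{equation}
\chi(v)=S'(iv)-b=\beta c_v-\frac q{c_v}-b=\frac\gamma{u^2}\,\frac{1+q/(\beta c_v)}{1+c_v}.
\label{chi}
\end{equation}
From $-\chi'=(\beta+q/c_v^2)h^2/(v^3c_v)$ and $c_v\le1+C/u$ we get
\begin{equation}
-\chi'\asymp\chi/v,\qquad c/u\le\chi\le C/u^2\ \ (u\le1),\qquad\chi\asymp u^{-2}\ \ (u\ge1).
\label{chib}
\end{equation}
Furthermore $|B(iv)|=u^{1/2+\eta}(1+u^2)^{-1-\eta}$ and $|dB(iv)/dv|\le C|B(iv)|/v$. Write $x+\gamma=\varphi'+(\chi+\gamma)$ and integrate the term with $\varphi'$ by parts. This gives, uniformly in $x$,
$$
(x+\gamma)|\Phi(b+x)|\le\frac1\pi\Big|\int_0^\infty A(v)e^{-i\varphi(v)}dv\Big|+C,\qquad A(v)=(\chi(v)+\gamma)B(iv).
$$

Van der Corput's lemma (Stein, 1993, Section VIII.1.2) states that, on an interval where $\varphi''\ge\lambda>0$, such an integral is at most $C\lambda^{-1/2}(\sup|A|+\int|A'|)$. Here $|A'|\le C|A|/v$ and $\varphi''\asymp\chi/v$. By \eqref{chib}, the range $2^j\le u\le2^{j+1}$, $j\in\mathbb Z$, therefore contributes at most
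\begin{equation}
C\sup|A|\,\sup\sqrt{v/\chi}\le C\sqrt{y_0}\,2^{-\eta|j|}.
\label{dyadic}
\end{equation}
Summation over $j$ proves $\Phi^*\le C\sigma_0$.

Now let $\beta\to\infty$ and fix $U>1$. Take a smooth $\zeta(u)\in[0,1]$ which equals one on $[1/U,U]$, vanishes outside $[1/(2U),2U]$, and satisfies $|\zeta'(u)|\le C/u$. As in \eqref{dyadic}, the amplitude $(1-\zeta)A$ contributes at most $CU^{-\eta}\sqrt{y_0}$. On compact sets of $u>0$, $\chi$ and $A$ converge together with all their derivatives in $u$, and
$$
\chi\to\gamma/u^2,\qquad|A|\to\gamma u^{-3/2}\{u/(1+u^2)\}^\eta\le\gamma2^{-\eta}u^{-3/2}.
$$
If $\varphi'$ has no zero with $u\in[1/(4U),4U]$, then $|\varphi'|$ is bounded away from zero on the support of $\zeta$. Integration by parts then bounds the contribution of $\zeta A$ by a constant depending on $U$.

Otherwise there is a single non-degenerate stationary point, and $x$ stays in a bounded set. We apply the stationary phase formula in the variable $u$, with large parameter $y_0$. It holds uniformly for phases and amplitudes with bounded derivatives and with second derivative of the phase bounded away from zero (H\"ormander, 1983, Theorem 7.7.5). The contribution of $\zeta A$ thus has modulus $\zeta|A|\sqrt{2\pi/\varphi''}+o(\sqrt{y_0})$, evaluated at the stationary point. Since $\varphi''(v)\sim2\gamma/(y_0u^3)$, this is at most $(\gamma2^{-\eta}+o(1))\sqrt{\pi y_0/\gamma}$. Dividing by $\pi$ and letting $U\to\infty$ proves (b).

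\emph{Part (c).} On $(0,h)$ we have $|\vartheta'|=(\nu h-by^2)/(y\sqrt{h^2-y^2})$ with $by^2\le\nu h$. The factor $y-h$ in $B$ cancels the singularity at $h$, so that $|w|+|w'|\le C(\nu/y)(y/y_0)^{1/2+\eta}$. Also $w(0+)=w(h-)=0$. Therefore
$$\int(w^2+w'^2)\le C\nu^2y_0^{-1}(h/y_0)^{2\eta}\le C\Lambda\beta^{1-\eta}.\qedhere$$
\end{proof}

\begin{prop}\label{prop4} For large $n$, uniformly in $F\in\F$ and $T\ge T_0$, the event
$$
\mathcal E=\{0\le\alpha-\ta\le C/\log n,\quad h_n-1/\log n\le\tilde L\le L\}
$$
has probability at least $1-n^{-2}$.
\end{prop}

\begin{proof}
Since $\alpha h_n\le(2/\pi)\log n$, the interval $[h_n-1/\log n,h_n]$ has probability at least $cn^{-2/\pi}/\log n$. This gives the claim on $\tilde L$, with error probability $o(n^{-2})$. By Hoeffding's inequality the true pair is compatible with probability $1-o(n^{-2})$, and then $\ta\le\alpha$.

In that case take another compatible pair, with index $\alpha_1<\alpha$ and function $f_1$ as in \eqref{f}. Put $g=\min(\alpha-\alpha_1,\gamma)$. Then
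$$
f_1(y)-f(y)=c_1e^{-\alpha_1y}+\int_{[\alpha_1+g,\infty)}e^{-sy}\mu_1(ds),\qquad c_1\ge c,\quad\|\mu_1\|\le C.
$$
We use the familiar Chebyshev filter. Let $\Delta\asymp1/k$ be the cell length, let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and put
$$P(x)=\mathsf T_k(2e^{(\alpha_1+g)\Delta}x-1)=\sum_{j=0}^kp_jx^j.$$
The roots of $P$ are positive, so $\sum|p_j|=|P(-1)|\le7^k\le n^{1/5}$ for large $n$. By compatibility,
$$\Big|\sum_jp_j\int_{j\Delta}^{(j+1)\Delta}(f_1-f)\Big|\le2n^{-1/20}.$$
The same linear functional maps $e^{-sy}$ to $P(e^{-s\Delta})(1-e^{-s\Delta})/s$. This has modulus at most $\Delta$ for $s\ge\alpha_1+g$. At $s=\alpha_1$ it is at least $ck^2g\Delta^2$, because $\mathsf T_k(1+x)\ge k^2x$ for $x\ge0$. Hence $k^2g\Delta\le C$, that is, $g\le C/\log n$. For large $n$ this forces $g=\alpha-\alpha_1$.
\end{proof}

\noindent{\bf Proof of the upper bounds in Theorem \ref{thm1}.}
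Taking $\theta=\pi/2$ in \eqref{Psi} shows $r_n,d_n\ge1/n$. So the complement of $\mathcal E$ contributes $o(r_n)$ to the risk of $\ha$ and $O(d_n)$ to that of $\hat D_T$. We condition on the first $n_1$ observations and work on $\mathcal E$.

The point $z=\alpha-\ta/2$ is regular for the parameters \eqref{tuning}, with $b-z\le\gamma$ and $b-z\to\gamma$. Since $\beta\asymp\max(1,\log n/\tilde L)$, we have $e^{\pi\nu}\asymp n/\beta$. If $L\le L_n^*/2$, then $h=\tilde L$ and $|h-h_n|\le1/\log n$. Otherwise $\beta\asymp1$ and $|h-h_n|\le C$. In both cases Proposition \ref{prop2}(b) gives
\begin{equation}
|\Psi(z)+\log r_n|\le C\beta^{-1/2}\log(2+\beta).
\label{compare}
\end{equation}

We have $\int K(y)e^{-sy}dy=\Phi(s-\ta/2)$, and $K$ vanishes outside $(0,L)$. Therefore
\begin{align*}
\E N_0&=C_T\Big\{\Phi(z)+\int\Phi(z+s)\mu(ds)\Big\},\\
\E(N_1-\alpha N_0)&=C_T\int s\,\Phi(z+s)\mu(ds).
\end{align*}
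For $s\ge\gamma$, the number $x=z+s-b$ is non-negative and $s\le x+\gamma$. Hence
$$\E N_0=C_T\Phi(z)\{1+O(e^{-\Psi(z)})\},\qquad|\E(N_1-\alpha N_0)|\le C_TM\Phi^*.$$
Since $e^{\ta y}f(y)\le C$, Proposition \ref{prop3}(c) gives
\begin{equation}
\operatorname{Var}N_0+\operatorname{Var}N_1\le Cn^{-1}e^{\pi\nu}\sigma_0^2\beta^{1-\eta}\le C\sigma_0^2\beta^{-\eta}.
\label{var}
\end{equation}
By Chebyshev's inequality, $N_0\ge(1-e^{-\Psi(z)/4})C_T\Phi(z)$ except with probability $O(e^{-3\Psi(z)/2})$. Moreover $|N_0||\ha-\alpha|\le|N_1-\alpha N_0|$ and $\ha$ is bounded. It follows that
$$
\E|\ha-\alpha|\le(1+o(1))\frac{M\Phi^*+C\sigma_0\beta^{-\eta/2}}{\Phi(z)}+O(e^{-3\Psi(z)/2}).
$$
Proposition \ref{prop3} and \eqref{compare} bound this by $Cr_n$. If $L=o(\log n)$, then $\beta\to\infty$, and the bound is
$$(M\,2^{1-\eta}\gamma\,4^{1+\eta}+o(1))r_n=(2^\eta8\gamma M+o(1))r_n.$$
Since $\eta$ is arbitrary, $\limsup\mathcal R_n(T_n)\le8\gamma M$. \qed

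\medskip\noindent{\bf Proof of the upper bounds in Theorem \ref{thm2}.}
Now $q\ge\varepsilon\beta/2$, so $-\ta/2$ is regular. As in \eqref{compare}, $\int K=\Phi(-\ta/2)\asymp\sigma_0/d_n$. Before projection,
$$
(\hat D_T-D_T)\int K=N_0(1/\ha-1/\alpha)+\Big\{N_0/\alpha-N_{-1}-D_T\int K\Big\}.
$$
The first term is at most $C|N_1-\alpha N_0|$ in modulus, so its mean modulus is $O(\sigma_0)$. Because $\PP(Y>y)+D_T=\int_y^\infty f$ for $y\le L$, the second term has mean
$$
C_T\int\Big(\frac1\alpha-\frac1{\alpha+s}\Big)\Phi(z+s)\mu(ds)=O(\sigma_0).
$$
The function $e^{-\ta y/2}\int_0^yK$ is $\pi^{-1}e^{\pi\nu/2}$ times the convolution of $w$ with $e^{-\ta y/2}1_{\{y>0\}}$. By Young's inequality, $N_{-1}$ therefore also satisfies the bound \eqref{var}. Hence $\E|\hat D_T-D_T|\le Cd_n$.

For fixed $T$ we have $\Lambda|\ha-\alpha|\to0$ in probability. Propositions \ref{prop2}(b) and \ref{prop3}(a) then give $\Phi(\ha-\ta/2)/\Phi(z)\to1$, and so $\hat C_T/C_T\to1$, in probability. Also
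\begin{equation}
1-F(\tau e^y)=\frac{C_T}{\alpha(1+D_T)}e^{-\alpha y}\{1+O(e^{-\gamma y})\}.
\label{tail}
\end{equation}
Thus, uniformly over $\F$,
$$\log\{\hat Q(1-p_n)/Q(1-p_n)\}=(1/\ha-1/\alpha)\log(1/p_n)+o_p(1).$$
This tends to zero when $r_n\log(1/p_n)\to0$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{thm3}.}
If $\gamma_j\le\gamma$, then $F\in\F(\gamma_j)$ and the preceding calculations apply to $\ha_j$. Lowering $\nu$ divides the bound \eqref{var} by $(\log n)^2$. So $N_0$ and $N_1$ are within $\sigma_0$ of their means except with probability $C/(\log n)^2$. In that case $\alpha\in I_j$, provided $C_1$ is large.

There are $O(\log n)$ indices. Thus, with probability $1-O(1/\log n)$, $\alpha\in I_0\cap\ldots\cap I_{j^*}$, where $j^*$ is the last index with $\gamma_j\le\gamma$. Then $\check\alpha\in I_{j^*}$ and $|\check\alpha-\alpha|\le2C_1e_{j^*}$.

Now repeat the derivation of \eqref{compare}, with $\gamma-\gamma_{j^*}\le1/\log n$ and $\nu_n-\nu=O(\log\log n)$. In its second case we now have $|h-h_n|=O(\log\log n)$. This gives $|\log(e_{j^*}/r_n)|\le C\beta^{-1/2}\log\log n$, where $\beta\asymp(\log n)/h_n$. \qed

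\section*{Appendix 3. Proof of the lower bounds}

Take $\alpha=\overline\alpha$, $a=\alpha/2$, $b=a+\gamma$, $\nu=\nu_n$ and $h=h_n$. Thus $r_n=e^{-\Psi(a)}\le e^{-c\Lambda}$. Put $v_0=2\sqrt{\beta q}$.

\begin{prop}\label{prop5} Fix $\lambda\in(0,1)$ and let $\delta=8\gamma M\lambda r_n$. For $n\ge n_0(\lambda)$ and every $T\in[T_0,\infty]$ there are $F_1,F_2\in\F$, with indices $\alpha$ and $\alpha-2\delta$, which have the following properties.
\begin{enumerate}[(a)]
\item Their functions $\ell$ tend to one uniformly as $n\to\infty$.
\item The total variation distance between the laws of the two truncated samples is at most $C\lambda/\{(1-\lambda)(1+v_0)\}$, where $C$ does not depend on $\lambda$.
\item If $L\le(1-\varepsilon)L_n^*$, their odds $D_T$ differ by at least $c(\lambda,\varepsilon)d_n$ for $n\ge n_0(\lambda,\varepsilon)$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: continuation of $\Psi$.} The cosine maps $\Sigma$ onto the right half-plane cut along $[1,\infty)$. Let $\Gamma=\{iv:|v|\ge v_0\}$. It follows that $Z$ maps $\Sigma$ conformally onto a domain $\Omega$, which is $\mathbb C\setminus([b,\infty)\cup\Gamma)$ if $q>0$ and $\{\Re z>0\}\setminus[b,\infty)$ if $q=0$.

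Extend $\Psi$ to $\Omega$ by $\Psi(Z(\theta))=\nu\theta+hq\tan\theta$. Then $\Psi'=-h/\sin\theta$ and $\Re\Psi\ge0$. The boundary values satisfy
$$
|e^{-\Psi}|=1\mbox{ on }[b,\infty),\qquad|e^{-\Psi}|=e^{-\pi\nu/2}=n^{-1/2}\mbox{ on }\Gamma.
$$
Moreover $\Psi(z)+hz=\nu(\theta+\cos\theta)-hq\tan(\pi/4-\theta/2)$ has real part at least $-hq$. Hence $e^{-\Psi(z)-zy}$ is bounded on $\Omega$ for each $y\in[0,h]$. If $L>h$, then $q=0$ and it is bounded for every $y\ge0$.

\emph{Step 2: a residue identity.} Let $\kappa=\sqrt\gamma$ and $\xi=\sqrt{b-z}$ with $\Re\xi>0$. Define
$$
V(z)=\frac{\xi+\kappa}{\xi-\kappa}\big(e^{-\Psi(z)}-r_n\big),\qquad G(z)=\frac{(\xi+\kappa)^2e^{-\Psi(z)}}{\xi\,(1-\lambda V(z)^2)}.
$$
The singularity of $V$ at $a$ is removable, and $V(a)=O(\Lambda r_n)\to0$. The function $V$ is bounded. Its modulus is at most $1+r_n$ on $[b,\infty)$ and is $o(1)$ on $\Gamma$. So $|V|\le1+r_n$ on $\Omega$ by the maximum principle for bounded analytic functions.

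For large $n$ we thus have $|1-\lambda V^2|\ge(1-\lambda)/2$. Hence $G$ is analytic in $\Omega$ and real at its real points, with $G(a)\sim4\kappa r_n$. By Cauchy's estimate for $V'$, $G'/G=O(\Lambda)$ on $[a-2\delta,a]$. Therefore $c_\delta=G(a-2\delta)/G(a)\to1$. Put
$$
H(z)=\frac{2\delta}{G(a)}\,\frac{G(z)}{(z-a)(z-a+2\delta)},\qquad\mbox{where }\frac{2\delta}{G(a)}\to4\kappa M\lambda.
$$
Its residues are $1$ at $a$ and $-c_\delta$ at $a-2\delta$.

For finite $y\in[0,L]$, the function $H(z)e^{-zy}$ is $O(|z|^{-3/2})$ at infinity by Step 1, and $O(|z-b|^{-1/2})$ at $b$. The residue theorem on $\Omega$ gives
\begin{equation}
e^{-ay}-c_\delta e^{-(a-2\delta)y}=2\int_b^\infty e^{-zy}\omega(z)dz+R(y),\qquad\omega(z)=\frac{\Im H(z+i0)}{2\pi}.
\label{res}
\end{equation}
Here $R$ is the contribution of $\Gamma$, including both of its sides when $q>0$. It is the Fourier transform of a function supported on $|v|\ge v_0$ and bounded by $C\lambda(1-\lambda)^{-1}n^{-1/2}(1+|v|)^{-3/2}$. By Plancherel's theorem,
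\begin{equation}
\|R\|_{L^2(0,L)}\le\frac{C\lambda}{(1-\lambda)(1+v_0)\sqrt n}.
\label{Rnorm}
\end{equation}

\emph{Step 3: the size of $\omega$.} On the upper edge of $[b,\infty)$ we have $\xi=-i\sqrt{z-b}$. So we can write $e^{-\Psi}(\xi+\kappa)/(\xi-\kappa)=e^{i\Theta(z)}$ with $\Theta$ real and smooth, and then $V=e^{i\Theta}+O(r_n)$. Using $z-a=\kappa^2-\xi^2$, we find uniformly in $z>b$
\begin{equation}
\omega(z)=-2M\lambda\,\pi_0(z)\{P_\lambda(\Theta(z))+o(1)\},
\label{omega}
\end{equation}
where
$$
\pi_0(z)=\frac{\kappa}{\pi(z-a)\sqrt{z-b}},\qquad
P_\lambda(t)=\Re\frac{e^{it}}{1-\lambda e^{2it}}=\frac{(1-\lambda)\cos t}{(1-\lambda)^2+4\lambda\sin^2t}.
$$
The function $\pi_0$ is a probability density on $(b,\infty)$. Over one period $P_\lambda$ has mean zero, and $|P_\lambda|$ has mean
$$
\frac2\pi\int_0^1\frac{(1-\lambda)\,du}{(1-\lambda)^2+4\lambda u^2}\le\frac1{2\sqrt\lambda}.
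$$

Parametrize the edge by $z=b+\chi(v)$, with $\chi$ from \eqref{chi}, so that $|\Psi'(z)|=v$. When $z-b$ is in a compact subset of $(0,\infty)$, \eqref{chib} gives $v\asymp\Lambda$ and $|dv/dz|\asymp\Lambda$. Hence $|\Theta'|\asymp\Lambda$ and $\Theta''=O(\Lambda)$ there. Let $P$ be a continuous periodic function of mean zero. Integration by parts shows that $\int P(\Theta)\pi_0=O(1/\Lambda)$, uniformly over subintervals of such a compact set.

Apply this to $P_\lambda$ and to $|P_\lambda|$ minus its mean. The mass of $\pi_0$ outside the compact set can be made arbitrarily small, so \eqref{omega} gives
\begin{equation}
\int_b^\infty|\omega|\le M\sqrt\lambda+o(1),\qquad\sup_{x>b}\Big|\int_b^x\omega\Big|\to0.
\label{TV}
\end{equation}

\emph{Step 4: the two parents.} For $y\ge0$ define
\begin{align*}
g_1(y)&=e^{-\alpha y}\Big\{1-\int_b^\infty e^{-(z-a)y}\omega(z)dz\Big\},\\
g_2(y)&=c_\delta e^{-(\alpha-2\delta)y}\Big\{1+c_\delta^{-1}\int_b^\infty e^{-(z-a+2\delta)y}\omega(z)dz\Big\}.
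\end{align*}
The exponents in both integrals are at least $\gamma$. By \eqref{TV} the mixing measures have total variation less than $M$ for large $n$. The exponentials are monotone in $z$ and bounded by one, so the second part of \eqref{TV} shows that both braces tend to one uniformly in $y$. Normalizing $g_1$ and $g_2$ therefore gives the densities on the logarithmic scale of two parents in $\F$, and (a) holds.

By \eqref{res}, $g_1-g_2=e^{-ay}R$ on $[0,L]$. Hence
$$\int_0^L(\sqrt{g_1}-\sqrt{g_2})^2\le\int_0^L\frac{(g_1-g_2)^2}{g_1}\le\frac{\|R\|_{L^2(0,L)}^2}m.$$
As $\int_0^Lg_1\ge c$, the truncated densities satisfy $\|\sqrt{f_1}-\sqrt{f_2}\|_{L^2(0,L)}\le C\|R\|_{L^2(0,L)}$. The total variation distance between the two samples is at most $\sqrt n$ times this Hellinger distance. Now \eqref{Rnorm} gives (b).

\emph{Step 5: the truncated mass.} In case (c) we have $h=L$ and $q\ge\varepsilon\beta$, so $-a$ is a regular point of $\Omega$. The residue theorem for $H(z)e^{-(z+a)L}/(z+a)$ gives
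$$
\int_L^\infty(g_1-g_2)=-H(-a)+O(n^{-1/2}e^{-aL}),\qquad|H(-a)|\asymp e^{-\Psi(-a)}=d_n.
$$
Also $\int_0^L(g_1-g_2)=O(n^{-1/2})$ and $\int_L^\infty g_1\le Ce^{-aL}$. The two odds $\int_L^\infty g_i/\int_0^Lg_i$ therefore differ by at least $cd_n-Cn^{-1/2}e^{-aL}$.

By \eqref{Sder}, $S(y)+ay$ is convex on $[h,\infty)$. Its value at $h$ is $\frac12\log n+aL$, and its minimum is $\Psi(-a)$, attained at $y_{-a}\ge h+c\Lambda$. Within distance $c\Lambda$ of $y_{-a}$ we have $S''\ge c/\Lambda$, by the bounds on $S''$ and $S'''$ in the proof of Proposition \ref{prop3}(a). Hence $n^{-1/2}e^{-aL}\le e^{-c\Lambda}d_n$, which proves (c).
\end{proof}

\noindent{\bf Proof of the lower bounds in Theorems \ref{thm1} and \ref{thm2}.}
Let $\mathrm{TV}$ be the distance in Proposition \ref{prop5}(b). Suppose that a parameter takes the values $t_1$ and $t_2$ under the two laws. Integrating the triangle inequality against the minimum of the two likelihoods gives Le Cam's bound
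$$
\max_{i=1,2}\E_i|t^*-t_i|\ge\tfrac12|t_1-t_2|(1-\mathrm{TV})
$$
for every estimator $t^*$. Since $\delta$ decreases faster than every power of $1/\log n$, Proposition \ref{prop2}(b) shows that $r_n(\alpha-2\delta,T)\sim r_n(\alpha,T)$. The same holds for $d_n$ in the range of Theorem \ref{thm2}(a).

Choose $\lambda$ so small that $\mathrm{TV}\le1/2$ for all $T$. Applied to the index, the bound gives Theorem \ref{thm1}(b). Applied to the odds, it gives the lower bound in Theorem \ref{thm2}(a).

If $L=o(\log n)$, then $v_0\to\infty$, so $\mathrm{TV}\to0$ for every $\lambda<1$. Hence $\liminf\mathcal R_n(T_n)\ge8\gamma M\lambda$. Letting $\lambda\uparrow1$ completes Theorem \ref{thm1}(c). The formula for fixed $T$ follows from Proposition \ref{prop1}(a).

Finally let $T$ be fixed. By Proposition \ref{prop5}(a), the leading constant in \eqref{tail} tends to one for both parents. Their values of $\log Q(1-p_n)$ therefore differ by
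$$\frac{2\delta}{\alpha(\alpha-2\delta)}\log(1/p_n)+o(1).$$
If $r_n\log(1/p_n)\not\to0$, this stays away from zero along a subsequence while $\mathrm{TV}\to0$. No estimator is then uniformly consistent, which completes Theorem \ref{thm2}(b). \qed

\section*{References}
{\small
\begin{description}
\item Aban, I.B., Meerschaert, M.M. and Panorska, A.K. (2006). Parameter estimation for the truncated Pareto distribution. {\it J. Amer. Statist. Assoc.} 101, 270--277.
\item Beirlant, J., Dierckx, G., Goegebeur, Y. and Matthys, G. (1999). Tail index estimation and an exponential regression model. {\it Extremes} 2, 177--200.
\item Beirlant, J., Fraga Alves, M.I., Gomes, M.I. and Meerschaert, M.M. (2014). Extreme value statistics for truncated Pareto-type distributions. arXiv:1410.4097.
\item Beirlant, J., Fraga Alves, M.I. and Gomes, M.I. (2016). Tail fitting for truncated and non-truncated Pareto-type distributions. {\it Extremes} 19, 429--462.
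\item Beirlant, J., Fraga Alves, M.I. and Reynkens, T. (2017). Fitting tails affected by truncation. {\it Electron. J. Stat.} 11, 2026--2065.
\item Brown, H.J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
\item Carleman, T. (1926). {\it Les fonctions quasi analytiques}. Gauthier-Villars.
\item Carpentier, A. and Kim, A.K.H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. {\it Statist. Sinica} 25, 1133--1144.
\item Chakrabarty, A. and Samorodnitsky, G. (2012). Understanding heavy tails in a bounded world or, is a truncated heavy tail heavy or not? {\it Stoch. Models} 28, 109--143.
\item Cs\"org\H{o}, S., Deheuvels, P. and Mason, D. (1985). Kernel estimates of the tail index of a distribution. {\it Ann. Statist.} 13, 1050--1077.
\item Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, III. {\it Ann. Statist.} 19, 668--701.
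\item Drees, H. (2001). Minimax risk bounds in extreme value theory. {\it Ann. Statist.} 29, 266--294.
\item Feuerverger, A. and Hall, P. (1999). Estimating a tail exponent by modelling departure from a Pareto distribution. {\it Ann. Statist.} 27, 760--781.
\item Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. {\it Math. Methods Statist.} 6, 135--170.
\item Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. {\it Ann. Statist.} 12, 1079--1084.
\item Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution. {\it Ann. Statist.} 3, 1163--1174.
\item H\"ormander, L. (1983). {\it The Analysis of Linear Partial Differential Operators I}. Springer.
\item Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\it Theory Probab. Appl.} 35, 454--466.
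\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Stein, E.M. (1993). {\it Harmonic Analysis}. Princeton University Press.
\item Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
\end{description}}

\end{document}
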